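# Power-Law Bounds on the Value of Lookahead for Age of Information and Transmission Cost under High-Rate Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a node that receives updates as a Poisson process, pays a fixed cost per transmission, and minimizes the sum of age of information (AoI) and average transmission cost. We ask how far ahead the node must see in order to match an offline optimal policy. We work in the limit of high arrival rate, and measure the suitably normalized cost in excess of the generate-at-will optimum.

First, we identify the limiting optimal excess for offline policies and for policies that see $\ell$ transmission cycles ahead. Next, we show that the gap $g(\ell)$ between the two closes only polynomially. For all $\ell$, it lies between $\ell^{-2-o(1)}$ and $O(\sqrt{\log(2\ell)/\ell})$. It is at least of order $\ell^{-4/5}$ for infinitely many $\ell$, and $\sum_{\ell\le N}g(\ell)\ge N^{1/5-o(1)}$. The lower bounds hold for every policy.

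These bounds follow from a scaling relation between the cumulative gap and the finite-size correction of a directed polymer. We do not determine the exact exponent. We show that it is $2/3$ if this polymer has the conjectured Kardar–Parisi–Zhang (KPZ) fluctuations.

## I. Introduction

Age of information [2] is the time elapsed since the generation of the freshest update held by a monitor. When transmissions consume energy, a node must choose which updates to send. Saurav and Vaze [1] posed this as minimizing the sum of AoI and transmission cost. For Poisson arrivals they found the optimal causal policy, and compared it with an offline policy that knows all generation times.

This comparison leaves two questions open. What does the offline policy achieve? And how much of the future does a node need to know in order to achieve the same?

One might expect a few cycles to be enough. Arrivals are memoryless, no queue builds up, and sending a fresh packet resets the age to zero. We show that this expectation is wrong at high arrival rates. Each transmission fixes the phase of the following ones, and arrivals many cycles ahead affect which phase is best. As a result, the loss due to finite lookahead is not even summable.

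### A. Related Work

*1) AoI with transmission cost.* The optimal causal policy of [1] has competitive ratio at most $\sqrt2$. The multi-source extension [4] bounds the offline cost by treating the variance of its cycle length as zero. Adversarial transmission opportunities are studied in [5], and with untrusted predictions in [6]. None of these determines the offline cost or the value of a lookahead window.

*2) Future information.* Spencer, Sudan and Xu [7] showed that a logarithmic window suffices for admission control in heavy traffic. Closest to our question, Christou et al. [8] showed that for batching with Poisson arrivals, lookahead closes the gap to the offline optimum exponentially fast. Their system regenerates whenever it empties. The limit studied here behaves differently.

*3) Directed polymers.* Our limit is a zero-temperature polymer with a shear symmetry, of the kind studied in [9]. We know of no exact solution for it. We adapt the following ideas:

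- fluctuation lower bounds by change of measure, from Newman–Piza [10] and Wüthrich [11];
- the doubling argument for convergence of the mean, from Howard–Newman [12];
- localization of paths by shearing the environment, as in [13];
- the lifting of an exploration to a covering graph, from [14].

Relations between random fluctuations and the finite-size correction of the mean are known for first-passage percolation [15], [16]. Lemma 3 is a relation of this type, proved here for our model. These works do not consider online policies.

### B. Our Contributions

- We identify the high-rate limit of the optimal excess cost, both offline and with lookahead (Theorem 1). This also corrects an offline lower bound in [1].
- In this limit, we bound the loss due to finite lookahead above and below by powers of the lookahead. A simple block policy is optimal up to a constant factor for infinitely many window lengths (Theorem 2).
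- We show that the cumulative loss equals a purely offline quantity, up to a subpolynomial factor (Theorem 3).

Throughout, the arrival rate tends to infinity first and the lookahead afterwards. The results concern the second-order term of the total cost, which is the first term that depends on what the policy knows.

## II. System Model

Packets are generated as a Poisson process of rate $q$. A transmission is instantaneous and costs $c>0$, with weight $\rho>0$ in the objective. The age is zero at time $t_0=0$.

A policy transmits, in order, packets with generation times $t_1<t_2<\cdots$, where $\mathbb E t_m<\infty$. It holds the $i$-th of these for a time $h_i\ge0$ before sending it. The $i$-th cycle has length $T_i=t_i-t_{i-1}$, and it contributes $T_i^2/2+T_ih_i$ to the area under the age curve. We average over cycles as in [1], with expectations as in [3]:
$$
\Gamma=\limsup_{m\to\infty}\frac{\mathbb E\sum_{i\le m}\left(\rho c+T_i^2/2+T_ih_i\right)}{\mathbb E t_m}.
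$$

**Definition 1.** A policy has *lookahead* $L$ if its actions up to time $t$ depend only on the arrivals in $[0,t+L]$ and an independent random seed. Let $\Gamma_L$ be the infimum of $\Gamma$ over such policies. The causal and offline cases are $L=0$ and $L=\infty$.

Let $\tau=\sqrt{2\rho c}$. The cost of cycle $i$ equals $\tau T_i+e_i/2$, where
$$
e_i=(T_i-\tau)^2+2T_ih_i .
$$
Thus a node that could generate packets at will would use cycles of length $\tau$ and have average cost $\tau$. We define the *normalized excess*
$$
\mathcal E(L)=2\tau q^2(\Gamma_L-\tau).
$$
The high-rate limit is $\nu:=q\tau\to\infty$. By [1], $\Gamma_0=\sqrt{\tau^2+1/q^2}$, so $\mathcal E(0)\to1$.

Below, $C,C_1,C_2,\ldots$ are positive absolute constants, and $C_\eta$ depends only on $\eta$. The values of $C$ and $C_\eta$ may change from line to line.

## III. High Arrival Rate

Measure time in units of $1/q$. A good policy makes its $k$-th transmission at a time $k\tau+x_k$ with $|x_k|\ll\tau$, and pays the excess $(x_k-x_{k-1})^2$. The arrivals near different multiples of $\tau$ are independent. This suggests the following model.

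**Definition 2.** The *rows* $\mathcal P_1,\mathcal P_2,\ldots$ are independent unit-rate Poisson processes on $\mathbb R$. A sequence $x_0,\ldots,x_n$ has cost $\sum_{k=1}^n(x_k-x_{k-1})^2$.

- $A_n$ is the minimum cost with $x_0=0$ and $x_k\in\mathcal P_k$ for $1\le k\le n$.
- $B_n(u,y)$ is the minimum cost of a *bridge*, for which $x_0=u$, $x_n=y$, and $x_k\in\mathcal P_k$ for $1\le k<n$. We write $B_n=B_n(0,0)$.
- An *$\ell$-rule* starts at $0$ and chooses $x_k\in\mathcal P_k$ using only rows $1,\ldots,k+\ell-1$ and an independent seed. The infimum of its expected cost over $n$ steps is $v_\ell(n)$.

An $n$-step rule can simulate the rows beyond row $n$, so rules can be concatenated. Hence $v_\ell(n)$ is subadditive in $n$, and so is $\mathbb EA_n$. Define
$$
\kappa_\ell=\lim_n\frac{v_\ell(n)}n,\qquad 
\kappa=\lim_n\frac{\mathbb EA_n}n=\inf_n\frac{\mathbb EA_n}n,\qquad 
g(\ell)=\kappa_\ell-\kappa .
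$$
The gap $g$ is nonnegative and nonincreasing. We also need the finite-size corrections
$$
a_n=\mathbb EA_n-\kappa n,\qquad b_n=\mathbb EB_n-\kappa n+1 .
$$

Shifting each row by a deterministic amount preserves the joint law of the rows. We call this *shear invariance*. In particular,
$$
B_n(u,y)\overset{d}{=}B_n+(y-u)^2/n. \tag{1}
$$

**Lemma 1.** We have $1/(2\pi e)\le\kappa<\kappa_1=1/2$. Moreover, $b_n\ge1/2$, $0\le a_n\le b_n$, and
$$
b_{m+n}\le b_m+b_n,\qquad \mathbb EB_{n+1}\le\kappa n+b_n. \tag{2}
$$

*Proof.* The distance from a fixed point to a row has second moment $1/2$, so $\kappa_1=1/2$. Moving to the nearest point twice is strictly suboptimal with positive probability. Therefore $\kappa\le\mathbb EA_2/2<1/2$.

Summing over all paths gives $\mathbb Ee^{-\lambda A_n}\le(\pi/\lambda)^{n/2}$. Jensen's inequality with $\lambda=\pi e$ then gives $\kappa\ge1/(2\pi e)$.

Route a bridge through the point of row $m$ nearest to $0$. By (1), $\mathbb EB_{m+n}\le\mathbb EB_m+\mathbb EB_n+1$, which is the first part of (2). The second part follows because $b_1=1-\kappa$. The remaining claims follow from $A_n\le B_{n+1}$ and $\mathbb EA_n\ge\kappa n$. ∎**Theorem 1.** For each fixed integer $\ell\ge1$, as $\nu\to\infty$,
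$$
\mathcal E\big((\ell-\tfrac12)\tau\big)\to\kappa_\ell,\qquad \mathcal E(\infty)\to\kappa .
$$
In particular, $\Gamma_0/\Gamma_\infty=1+(1-\kappa+o(1))/(2\nu^2)$.

*Proof.* See Appendix A. ∎

**Remark 1.** The proof of [1, Theorem 4] asserts that $\Gamma_\infty\ge\sqrt{\tau^2+1/(2q^2)}$. This would give $\kappa\ge1/2$, so it fails for large $\nu$. An offline policy chooses the start of a cycle using later arrivals, which are therefore not Poisson as seen from that point. The $\sqrt2$ guarantee of [1] remains valid, since it also follows from $\Gamma_\infty\ge\max\{\tau,1/q\}$.

### A. A Block Policy for Packet Transmission

The simplest use of lookahead is to plan over the visible window and carry out the whole plan. We state this policy in the row model. Appendix A converts it into a transmission policy.

> **Algorithm 1** (Block policy).
> 1. From the current position, find a cheapest path through the next $\ell$ rows.
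> 2. Follow all $\ell$ steps of this path, and repeat.

Its expected cost per step is $\kappa+a_\ell/\ell$. Hence
$$
g(\ell)\le a_\ell/\ell\le b_\ell/\ell. \tag{3}
$$

**Lemma 2.** For all $n\ge1$, $b_n\le C\sqrt{n\log(2n)}$.

*Proof.* See Appendix B. ∎

## IV. General Lookahead Policies

Algorithm 1 discards information, since it takes the last step of each block without looking ahead. A policy that replans at every step could conceivably do far better. Our main results limit this improvement.

**Theorem 2.** For every $\eta>0$, the following hold.

1. For all $\ell\ge1$,
$$\ell^{-2-\eta}/C_\eta\le g(\ell)\le C\sqrt{\log(2\ell)/\ell}.$$
2. For all $N\ge1$, $\sum_{\ell\le N}g(\ell)\ge N^{1/5-\eta}/C_\eta$.
3. For infinitely many $\ell$, both $g(\ell)\ge b_\ell/(C\ell)$ and $g(\ell)\ge\ell^{-4/5}/C$. For these $\ell$, the loss of Algorithm 1 is within a constant factor of the smallest possible loss.

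**Theorem 3.** As $N\to\infty$,
$$
\sum_{\ell\le N}g(\ell)=N^{o(1)}\max_{n\le N}b_n .
$$
If, in addition, there is an exponent $\chi$ such that $\|B_n-\mathbb EB_n\|_r=n^{\chi+o(1)}$ for every fixed $r\ge1$, then $g(\ell)=\ell^{\chi-1+o(1)}$.

**Remark 2.** The KPZ prediction [17] is $\chi=1/3$, which would give $g(\ell)=\ell^{-2/3+o(1)}$. We do not prove this prediction. Theorem 2 and the first part of Theorem 3 do not depend on it.

The proofs have two steps. First, we show that $b_n$ grows polynomially. Second, we turn any $\ell$-rule into a long bridge, which shows that $b_n$ cannot grow unless $g$ is large.

### A. Growth of the Offline Correction

A rule with lookahead can steer towards unusually good starting points. We therefore need an estimate that holds for all paths at once.

A *segment* is a sequence $x=(x_1,\ldots,x_n)$ with $x_k\in\mathcal P_k$. Write
$$
H(x)=\sum_{k=2}^n(x_k-x_{k-1})^2,\qquad \operatorname{osc}(x)=\max_k|x_k-x_1| .
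$$

**Lemma 3.** There is an absolute constant $\gamma\in(0,1/4]$ with the following property. For each $n$, there is a random variable $Y\ge0$, determined by rows $1,\ldots,n$, such that $\mathbb EY\le Cb_n$ and every segment satisfies
$$
H(x)\ge\kappa n+\frac{\gamma}{n}\left(4\operatorname{osc}(x)^2-x_1^2\right)-Y. \tag{4}
$$

*Proof.* See Appendix C. ∎

For a path that attains $A_n=x_1^2+H(x)$, inequality (4) gives $A_n\ge\kappa n+\gamma\max_kx_k^2/n-Y$. Since $a_n\le b_n$, it follows that
$$
\mathbb E|A_n-\kappa n|\le Cb_n,\qquad \mathbb E\max_kx_k^2\le Cnb_n. \tag{5}
$$

**Lemma 4.** For all $n\ge1$, $b_n\ge n^{1/5}/C$.

*Proof.* Let $R=C_1\sqrt{nb_n}$, and let $A^R$ be the minimum cost among paths confined to $[-R,R]$. By (5), for large $C_1$,
$$
\mathbb P\left(|A^R-\kappa n|\le C_1b_n\right)\ge0.9 .
$$

Let $\epsilon=(2nR)^{-1/2}\le1$, and let $\mathbb P'$ be the law of rows of rate $1+\epsilon$. Contracting space by the factor $1+\epsilon$ turns $\mathbb P$ into $\mathbb P'$, and keeps confined paths confined. Hence
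$$
\mathbb P'\left(A^R\le\frac{\kappa n+C_1b_n}{(1+\epsilon)^2}\right)\ge0.9 .
$$

On $n$ rows restricted to $[-R,R]$, the relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is at most $nR\epsilon^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the two events above intersect, and
$$
\kappa n-C_1b_n\le(\kappa n+C_1b_n)/(1+\epsilon)^2 .
$$
This gives $b_n\ge n\epsilon/C$, that is, $b_n^{5/4}\ge n^{1/4}/C$. ∎

### B. From Policies to Bridges

A rule might need a long time to reach its steady-state performance. The next lemma shows that an offline path can join it in steady state at an excess cost of $O(b_\ell)$.

**Lemma 5.** For all integers $\ell,m\ge1$, $a_{m\ell}\le m\ell\,g(\ell)+Cb_\ell$.

*Proof.* The case $m=1$ follows from Lemma 1, so let $m\ge2$. Take an $\ell$-rule for $N\ell+1$ steps with expected cost $\kappa_\ell N\ell+o(N)$, where $N\to\infty$.

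Divide the rows into blocks of $\ell$. Let $u_0=0$, and let $u_i=x_{(i-1)\ell+1}$ be the first point chosen in block $i$. Let $d_i=u_{i+1}-u_i$, and let $w_i$ be the cost incurred between $u_i$ and $u_{i+1}$. By the lookahead constraint, $u_i$ is independent of blocks $i+1,i+2,\ldots$.

Apply Lemma 3 to block $i$, with the origin placed at $u_{i-1}$. If the step out of this block has length $z$, then $d_i^2\le2\operatorname{osc}^2+2z^2$. Since $4\gamma\le1$,
$$
w_i\ge\kappa\ell+\frac\gamma\ell\left(2d_i^2-d_{i-1}^2\right)-Y_i,\qquad \mathbb EY_i\le Cb_\ell .
$$
Sum over $1\le i\le N$, add $w_0=d_0^2$, and use (3). This yields
$$
\frac1{N\ell}\sum_{i=1}^N\mathbb Ed_i^2\le Cb_\ell+o(1). \tag{6}
$$

Now fix $1\le i\le N-m+1$. Form a new environment from $\ell$ fresh rows, followed by blocks $i+1,\ldots,i+m-1$ translated by $-u_i$. These $m\ell$ rows are independent unit-rate Poisson processes.

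In this environment, take an optimal bridge through the fresh rows from $0$ to $d_i$, and then copy the translated path of the rule. The fresh rows are independent of $d_i$. So (1) and (2) give
$$
\mathbb EA_{m\ell}\le\kappa\ell+b_\ell+\frac{\mathbb Ed_i^2}{\ell}+\sum_{j=i+1}^{i+m-1}\mathbb Ew_j .
$$
Average over $i$, use (6), and let $N\to\infty$. We obtain $\mathbb EA_{m\ell}\le\kappa\ell+Cb_\ell+(m-1)\ell\kappa_\ell$. ∎

**Lemma 6.** For all integers $n\ge1$ and $r\ge0$, $b_{2^rn}\le2^ra_n+C(r+1)b_n$.

*Proof.* Let $N$ be a multiple of $n$, and run Algorithm 1 with block length $n$ for $N$ steps, breaking ties at random. The displacements in different blocks are independent and symmetric. By (5), the final position $X$ satisfies $\mathbb EX^2\le CNb_n$.

Return to $0$ by an optimal bridge of $N$ steps. By (1),
$$
b_{2N}\le b_N+(N/n)a_n+Cb_n .
$$
Sum this over $N=n,2n,\ldots,2^{r-1}n$. ∎

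### C. Proofs of Theorems 2 and 3

Apply Lemma 6 with $n=2^t\ell$, and then Lemma 5. For all integers $r,t\ge0$,
$$
b_{2^{r+t}\ell}\le2^{r+t}\ell\,g(\ell)+C2^rb_\ell+C(r+1)b_{2^t\ell}. \tag{7}
$$
Fix $\eta\in(0,1)$, and put $P_i=2^{-\eta i}b_{2^i}$ and $Q_i=2^{(1-\eta)i}g(2^i)$. Choose $r\ge1$ so that $C(r+1)2^{-\eta r}\le1/4$. Then choose $t\ge1$ so that $C2^{r-\eta(r+t)}\le1/4$. Now (7) implies
$$
P_{i+r+t}\le2^{r+t}Q_i+\tfrac14P_i+\tfrac14P_{i+t}. \tag{8}
$$

*Proof of Theorem 3.* Let $G(N)=\sum_{\ell\le N}g(\ell)$. By (8),
$$\max_{i\le I}P_i\le C_\eta\Big(1+\max_{i\le I}Q_i\Big).$$
Since $g$ is nonincreasing, $Q_i\le G(N)$ whenever $2^i\le N$. Also $G(N)\ge g(1)>0$, by Lemma 1. Thus $b_{2^i}\le C_\eta2^{\eta i}G(N)$ for $2^i\le N$.

Expanding $n$ in binary and using subadditivity gives $\max_{n\le N}b_n\le C_\eta N^\eta G(N)$. In the other direction, (3) gives $G(N)\le(1+\log N)\max_{n\le N}b_n$. This proves the first claim.

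Under the additional hypothesis, Appendix B shows that $b_n=n^{\chi+o(1)}$ with $1/5\le\chi\le1/2$. Hence $G(N)=N^{\chi+o(1)}$. Monotonicity gives
$$
\frac{G(N)-G(\ell)}N\le g(\ell)\le\frac{G(\ell)}\ell\qquad(N\ge\ell). \tag{9}
$$
Take $N=\lceil\ell^{1+\delta}\rceil$, with $\delta>0$ arbitrarily small. ∎

*Proof of Theorem 2.* Part 2 follows from the first claim of Theorem 3 and Lemma 4. In particular, $g(\ell)>0$ for every $\ell$.

The upper bound in part 1 follows from (3) and Lemma 2. It gives $G(\ell)\le\ell^{1/2+o(1)}$. For the lower bound, use part 2 in (9) with $N=\lceil\ell^{5/2+\delta}\rceil$, where $\delta>0$ is arbitrarily small.

For part 3, take $\eta=1/6$, and suppose that $Q_i/P_i\to0$. Then (8) gives $P_{i+r+t}\le\frac34\max\{P_i,P_{i+t}\}$ for all large $i$. So $(P_i)$ is bounded, which contradicts Lemma 4. Therefore $\limsup_\ell \ell g(\ell)/b_\ell>0$. Lemma 4 and (3) complete the proof. ∎

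## V. Conclusion

For Poisson arrivals in the high-rate limit, we identified the optimal offline excess and showed that finite lookahead approaches it only at a polynomial rate. The cumulative loss is determined, up to a subpolynomial factor, by the finite-size correction of the offline problem. Proving that the exponent is $2/3$, and extending the results to general inter-generation times, remain open.

## Appendix A: Proof of Theorem 1

Rescale time so that $q=1$ and $\tau=\nu$. Let $J_m=\sum_{i\le m}e_i$. The normalized excess of a policy is then $\tau\limsup_m\mathbb EJ_m/\mathbb Et_m$.

Given a reference time $t$, *window $k$* is the interval $t+k\tau+[-\tau/8,\tau/8]$. We turn a window into a row by centering it at $0$ and adding simulated Poisson points outside $[-\tau/8,\tau/8]$.

*1) Upper bounds.* Fix $N$. Take either an $N$-step $\ell$-rule or the optimal offline $N$-step path, and let $V$ be its cost, with $\mathbb EV<\infty$.

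We operate in phases. A phase starts at the generation time $t$ of the packet just sent. It forms rows from windows $1,\ldots,N$ and simulates all later rows. As long as $|x_k|\le\tau/8$, it immediately sends the packet generated at $t+k\tau+x_k$. At the first violation, it instead sends the first packet generated after $t+(N+1)\tau$, and the phase ends.

For an $\ell$-rule, $x_k$ depends only on windows up to $k+\ell-1$. These are visible at time $t+k\tau-3\tau/8$, so the policy is feasible.

Since $x_k^2\le NV$, a violation has probability at most $\mathbb P(NV>\tau^2/64)=o(\tau^{-2})$. Its expected extra cost is therefore $o(1)$.

A phase uses only arrivals from time $t+7\tau/8$ onwards, while earlier phases used none after $t+\tau/4$. So the phases are i.i.d. Each lasts at least $(N-1/8)\tau$. By the renewal reward theorem, the normalized excess is at most $(\mathbb EV+o(1))/(N-1/8)$. Optimize the rule and let $N\to\infty$.

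*2) Lower bound with lookahead.* Fix $N$ and a policy with lookahead $L=(\ell-1/2)\tau$. For $i\ge1$, let
$$
S_i=e_i+\ell\sum_{k=1}^{\ell}e_{i+k}+\sum_{k=\ell+1}^{\ell+N-1}e_{i+k},\qquad x_k=t_{i+k}-t_i-k\tau .
$$
Call $k\in\{0,\ldots,\ell+N-1\}$ *regular* if $|x_k|\le\tau/8$ and $h_{i+k}\le\tau/8$. Let $\mathcal I$ be the event that some index is irregular. A holding time above $\tau/8$ forces $e_{i+k}\ge\tau^2/8$. Together with the Cauchy–Schwarz inequality, this shows that on $\mathcal I$,
$$
S_i\ge\frac{\tau^2}{64(N+\ell)}. \tag{10}
$$

Condition on the seed and on the arrivals up to the stopping time $t_i+h_i+L$. If index $0$ is irregular, then $S_i\ge v_\ell(N)$ for large $\tau$.

Otherwise, windows $\ell,\ldots,\ell+N-1$ relative to $t_i$ lie after this stopping time. They give $N$ independent rows, and we treat all other arrivals as part of the seed.

Whether indices $0,\ldots,k$ are all regular, and if so the value of $x_k$, is decided by time $t_i+k\tau+\tau/4$. This decision uses no window beyond $k+\ell-1$. We therefore obtain an $\ell$-rule as follows. Start at $0$, and follow $x_\ell,x_{\ell+1},\ldots$ as long as all indices so far are regular. After that, choose in each row the point nearest to the last position so reached.

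Let $U$ be the largest distance from a point of $[-\tau/8,\tau/8]$ to one of the $N$ rows. The rule costs at most $S_i+4NU^2\mathbf 1_{\mathcal I}$. Since $\mathbb P(U>u)\le N(1+\tau/u)e^{-u}$, we have $\mathbb E[U^2\mathbf 1_{\mathcal I}]\le\tau\,\mathbb P(\mathcal I)+o(1)$. With (10), this gives
$$\mathbb ES_i\ge v_\ell(N)-o(1),$$
uniformly in $i$ and in the policy.

Each $e_j$ has total weight at most $N+\ell^2$ in $\sum_iS_i$. Hence
$$
\liminf_m\frac{\mathbb EJ_m}m\ge\frac{v_\ell(N)-o(1)}{N+\ell^2}.
$$
Also, $\mathbb Et_m\le m\tau+\sqrt{m\,\mathbb EJ_m}$. So the normalized excess is at least $v_\ell(N)/(N+\ell^2)-o(1)$. Let $N\to\infty$.

*3) Offline lower bound.* Set $W(0)=k(0)=0$. For $t>0$, let
$$
W(t)=\min_u\{W(u)+(t-u-\tau)^2\},
$$
where $u<t$ ranges over $0$ and the arrival times. Set $k(t)=k(u)+1$ for the earliest minimizer $u$. Both quantities depend only on the arrivals before $t$.

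Construct the arrivals from the rows, by declaring $t$ an arrival exactly when $t-k(t)\tau\in\mathcal P_{k(t)}$. At each time, this reads one of the independent unit-rate processes $k\tau+\mathcal P_k$, selected using only the past. The resulting arrivals are therefore a unit-rate Poisson process.

For an arrival time $t$, tracing back the minimizers gives a path through rows $1,\ldots,k(t)$ of cost $W(t)$. Thus $W(t)\ge A_{k(t)}$. Since $|z|\le1+z^2$, we also have $t\le(\tau+1)k(t)+W(t)$.

Fix $0<\eta<\kappa$. By (11) below, $Z=\sup_k((\kappa-\eta)k-A_k)^+$ is integrable. Every policy has $J_m\ge W(t_m)$, so
$$
(1+1/\tau)\,\mathbb EJ_m\ge\frac{\kappa-\eta}{\tau+1}\,\mathbb Et_m-\mathbb EZ .
$$
Divide by $\mathbb Et_m\ge m$. Let $m\to\infty$, then $\tau\to\infty$, and finally $\eta\to0$. ∎

## Appendix B: Proof of Lemma 2

We use the symmetrized modified logarithmic Sobolev inequality [18, Theorem 6.15], in the following form. Let $Z\ge0$ be a function of independent variables, and let $Z_k'$ be its value when the $k$-th variable is resampled. Then, for $\lambda>0$,
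$$
\operatorname{Ent}(e^{-\lambda Z})\le\lambda^2\,\mathbb E\Big[e^{-\lambda Z}\sum_k\big((Z_k'-Z)^+\big)^2\Big].
$$

Let $Z$ be $A_n$ or $B_n$. In both cases $\mathbb EZ\le n$. After resampling row $k$, move the optimal point $x_k$ to the nearest new point, whose distance $r$ is exponential with rate $2$. If the adjacent steps have lengths $z$ and $z'$, the cost increases by at most $2r(z+z')+2r^2$.

So the sum in the inequality has conditional expectation at most $C(Z+n)$, given the original rows. Also $\mathbb E[Ze^{-\lambda Z}]\le\mathbb EZ\,\mathbb Ee^{-\lambda Z}$. Thus $\operatorname{Ent}(e^{-\lambda Z})\le C\lambda^2n\,\mathbb Ee^{-\lambda Z}$, and Herbst's argument gives
$$
\mathbb Ee^{\lambda(\mathbb EZ-Z)}\le e^{C\lambda^2n}\qquad(\lambda>0). \tag{11}
$$

Let $\delta_n=\mathbb EB_n-\mathbb EA_{n-1}\ge0$, with $A_0=0$. Rounding the endpoint of an optimal path shows that $\min_{y\in\mathbb Z}B_n(0,y)\le A_{n-1}+1/4$. For $|y|>n$, we have $B_n(0,y)\ge n\ge\mathbb EB_n$. By (1),
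$$
\delta_n\le\tfrac14+\mathbb E\max_{y\in\mathbb Z,\,|y|\le n}\big(\mathbb EB_n-B_n^{(y)}\big)^+, \tag{12}
$$
where each $B_n^{(y)}$ has the law of $B_n$. Now (11) gives $\delta_n\le C\sqrt{n\log(2n)}$. In particular, $\mathbb EB_n/n\to\kappa$.

Considering the first and last $n-1$ steps of a bridge gives $\mathbb EB_{2n}\ge2\mathbb EA_{n-1}=2\mathbb EB_n-2\delta_n$. Iterating,
$$
b_n\le1+\sum_{j\ge0}2^{-j}\delta_{2^jn}. \tag{13}
$$
This proves Lemma 2. ∎

*The estimate used in Theorem 3.* Assume that $\|B_n-\mathbb EB_n\|_r=n^{\chi+o(1)}$ for all $r\ge1$. By (2), (5) and $B_{n+1}\ge A_n$,
$$
\mathbb E|B_{n+1}-\mathbb EB_{n+1}|\le2b_n+2\mathbb E(\kappa n-A_n)^+\le Cb_n .
$$
So $b_n\ge n^{\chi-o(1)}$, and $\chi\le1/2$ by Lemma 2.

Next, (12) gives $\delta_n\le\frac14+(2n+1)^{1/r}\|B_n-\mathbb EB_n\|_r$ for every $r$. By (13), $b_n\le n^{\max\{\chi,0\}+o(1)}$. Lemma 4 then forces $\chi\ge1/5$, and hence $b_n=n^{\chi+o(1)}$.

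## Appendix C: Proof of Lemma 3

Fix $n$, and define
$$
F=\min_x\{x_1^2/n+H(x)\},\qquad s=\sup_{z>0}z\,\mathbb P(F\le\kappa n-z)^{2/3}.
$$
Then $0<s\le\kappa n$. Let $Y$ be the smallest nonnegative number for which (4) holds for all segments. We first choose $\gamma$ so that
$$
\mathbb P(Y>z)\le C(s/z)^{3/2}\qquad(z>0), \tag{14}
$$
and then prove that $s\le Cb_n$. Together these give $\mathbb EY\le Cb_n$.

### 1) Proof of (14)

Fix $u\in\mathbb R$ and $z>0$. Say that a segment *starts near $u$* if $|x_1-u|\le\sqrt{nz}$. For deterministic $\beta_2,\ldots,\beta_n$ and $z'>0$, shear invariance gives
$$
\mathbb P\Big(\exists x\text{ starting near }u:\ \sum_{k=2}^n(x_k-x_{k-1}-\beta_k)^2\le\kappa n-z-z'\Big)\le(s/z')^{3/2}. \tag{15}
$$

Let $C_2=\sqrt{10}/(1-2^{-1/12})$. Let $E(u,z)$ be the event that some segment starting near $u$ satisfies one of the following:

- (a) $H(x)\le\kappa n-2z$;
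- (b) $H(x)\le\kappa n+8z$ and $\operatorname{osc}(x)>C_2\sqrt{nz}$.

By (15), case (a) has probability at most $(s/z)^{3/2}$.

For case (b), decompose an initial run of steps into aligned dyadic intervals, with at most one of each length. By the choice of $C_2$, on some such interval, of length $m\le n$, the displacement exceeds $d_m=\sqrt{10nz}\,(m/n)^{1/12}$ in absolute value.

Take $\beta_k=\pm d_m/m$ on this interval, with the sign of the displacement, and $\beta_k=0$ elsewhere. The sum in (15) is then at most
$$
H(x)-d_m^2/m\le\kappa n+8z-10z(n/m)^{5/6}\le\kappa n-z-z(n/m)^{5/6}.
$$
There are at most $n/m$ aligned intervals of length $m$. A union bound over intervals and signs gives
$$
\mathbb P(E(u,z))\le(s/z)^{3/2}\Big(1+2\sum_{m=2^j\le n}(m/n)^{1/4}\Big)\le C(s/z)^{3/2}. \tag{16}
$$

Set $\gamma=1/(2C_2^2)$. If $Y>z$, then some segment has $H(x)<\kappa n+P-Q$, where
$$P=4\gamma\operatorname{osc}(x)^2/n,\qquad Q=\gamma x_1^2/n+z.$$
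Choose $i\ge0$ such that $z_i=2^{i-2}z$ satisfies $4z_i\le\max\{P,Q\}<8z_i$.

If $P\le\frac12\max\{P,Q\}$, the segment satisfies (a) at level $z_i$. Otherwise, it satisfies (b) at level $z_i$. In both cases $|x_1|\le\sqrt{8nz_i/\gamma}$. So $E(u,z_i)$ occurs for one of a bounded number of deterministic points $u$. Summing (16) over $i$ proves (14).

### 2) Proof that $s\le Cb_n$

The idea is that if very cheap segments were common, an offline path could collect them and achieve a cost per step below $\kappa$.

Choose $y>0$ such that $\varphi=\mathbb P(F\le\kappa n-y)$ satisfies
$$
s\le2y\varphi^{2/3}. \tag{17}
$$
By (14), $\mathbb P(Y>C_3y)\le\varphi/2$ for large $C_3$. On the event $\{F\le\kappa n-y,\ Y\le C_3y\}$, inequality (4) confines the minimizer of $F$ to $(-R,R)$, where $R=C_4\sqrt{ny}$.

In a block of $n$ rows, call the strip $(2(j-1)R,\,2jR)$, $j\ge1$, *good* if it contains a segment with $H(x)\le\kappa n-y$. Different strips are good independently, each with probability at least $\varphi/2$. We use good strips in two ways.

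*Searching one block.* In rows $Mn+1,\ldots,(M+1)n$, let $j$ be the index of the first good strip. Then $\mathbb Ej^2\le8/\varphi^2$. Take an optimal bridge from the origin to the start of its cheap segment, and follow the segment.

The rows used by the bridge are independent of its target. By (1) and (2),
$$
0\le a_{(M+1)n}\le Mb_n+\frac{32C_4^2\,y}{M\varphi^2}-y .
$$
Taking $M=\lceil64C_4^2/\varphi^2\rceil$ gives $y\le Cb_n/\varphi^2$. By (17), this proves the claim when $\varphi\ge\varphi_0$, for any absolute constant $\varphi_0>0$.

*Searching many blocks.* Now suppose that $\varphi<\varphi_0$. Let $M=\lceil C_5\varphi^{-2/3}\rceil$ with $C_5\ge2$, and let $K=\lceil4/(M\varphi)\rceil$. Consider $2M$ consecutive blocks.

Each of the last $M$ blocks has a good strip among its first $K$ strips with probability at least $1-e^{-2/M}\ge1/M$. Using independent coins, *mark* such blocks so that each of the last $M$ blocks is marked with probability exactly $1/M$. With probability at least $1/2$, some block is marked.

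If some block is marked, bridge from the origin to a cheap segment in the first $K$ strips of the *last* marked block. Follow this segment. Then cross each later block by a cheapest path from the current position. If no block is marked, cross all $2M$ blocks in this last way.

The choice of the last marked block and of its segment is independent of all earlier rows. So the expected excess of the bridge, over $\kappa n$ per block, is at most $2Mb_n+4K^2R^2/(Mn)$. The same bound covers the first $M$ blocks when no block is marked.

The remaining blocks are conditioned to be unmarked. Let $A'$ be the cost of crossing one of them from a point that is independent of it. Since $A_n\ge F$, we have $\mathbb P(\kappa n-A'>z)\le(s/z)^{3/2}$. Hence
$$
\mathbb E[\kappa n-A';\text{ marked}]\le\int_0^\infty\min\{1/M,(s/z)^{3/2}\}\,dz=3sM^{-1/3}.
$$
It follows that $\mathbb E[A'-\kappa n\mid\text{unmarked}]\le2b_n+6sM^{-1/3}$.

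There are at most $M$ such blocks, and the cheap segment saves $y$. Adding all contributions,
$$
0\le a_{2Mn}\le4Mb_n+\frac{4C_4^2K^2}{M}\,y+6sM^{2/3}-\frac y2 .
$$
We have $K^2/M\le2/C_5+32/C_5^3$. So the second term is at most $y/8$ for large $C_5$. By (17), the third term is at most $12y(2C_5\varphi^{1/3})^{2/3}$, which is at most $y/8$ once $\varphi_0$ is small.

Therefore $y\le16Mb_n$, and (17) gives $s\le64C_5b_n$. ∎

## References

[1] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," *IEEE INFOCOM*, 2021. arXiv:2104.10905.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[4] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953.

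[5] Y.-H. Tseng and Y.-P. Hsu, "Online energy-efficient scheduling for timely information downloads in mobile networks," arXiv:1901.03137.

[6] Z. Liu, K. Zhang, B. Li, Y. Sun, Y. T. Hou, and B. Ji, "Learning-augmented online minimization of age of information and transmission costs," arXiv:2403.02573.

[7] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, 2014.

[8] D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla, and S. Shakkottai, "Online batching with lookahead: Adversarial limits and stochastic gains," arXiv:2610.16013.

[9] Y. Bakhtin, E. Cator, and K. Khanin, "Space-time stationary solutions for the Burgers equation," *J. Amer. Math. Soc.*, 2014.

[10] C. M. Newman and M. S. T. Piza, "Divergence of shape fluctuations in two dimensions," *Ann. Probab.*, 1995.

[11] M. V. Wüthrich, "Scaling identity for crossing Brownian motion in a Poissonian potential," *Probab. Theory Related Fields*, 1998.

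[12] C. D. Howard and C. M. Newman, "Geodesics and spanning trees for Euclidean first-passage percolation," *Ann. Probab.*, 2001.

[13] B. Dembin, D. Elboim, D. Hadas, and R. Peled, "Minimal surfaces in random environment," preprint, 2024.

[14] I. Benjamini and O. Schramm, "Percolation beyond $\mathbb Z^d$, many questions and a few answers," *Electron. Commun. Probab.*, 1996.

[15] A. Auffinger, M. Damron, and J. Hanson, "Rate of convergence of the mean for sub-additive ergodic sequences," *Adv. Math.*, 2015.

[16] R. Basu, V. Sidoravicius, and A. Sly, "Rotationally invariant first passage percolation: Concentration and scaling relations," preprint, 2023.

[17] M. Kardar, G. Parisi, and Y.-C. Zhang, "Dynamic scaling of growing interfaces," *Phys. Rev. Lett.*, 1986.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
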